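# THE EXACT LOWER BOUND BEHIND GOAL-CONDITIONED SUPERVISED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Goal-conditioned supervised learning (GCSL) trains a policy to imitate past episodes after replacing each commanded goal with the state that was reached. Its standard justification is that the imitation objective bounds the success probability from below, up to an unspecified constant. We ask how much success a given value of this objective guarantees. We prove an explicit bound for every policy in every finite stochastic environment, with no trust region, coverage condition or near-determinism assumption. The bound depends only on the horizon, the excess imitation loss, and two statistics of the commanded and reached goals. It is attained with equality for every horizon, excess loss and failure rate. For example, if the data succeed with probability $\sigma$ over $T$ steps, the worst-case success of exact GCSL is $\sigma^{T+1}$. We also show that GCSL with a greedy last step is minimax optimal among all methods that learn from the same relabeled tuples, whatever loss they use.

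## 1 INTRODUCTION

Supervised learning is an attractive route to goal-directed control because any episode demonstrates how to reach its own final state. Ghosh et al. (2019) built GCSL on this principle. Their Theorem 4.1 relates the success probability $J$ to the relabeled log-likelihood through $J(\pi)\ge J_{\rm GCSL}(\pi)+C$, with $C$ independent of $\pi$. Since $J_{\rm GCSL}\le0\le J$, this inequality already holds with $C=0$. Its usefulness therefore depends on how large a constant can be proved.

The obstacle is that a relabeled episode may have reached its goal by chance. Imitating such episodes can make a policy worse, and quantitative guarantees for GCSL have consequently concerned deterministic or nearly deterministic dynamics. This leaves a basic question: what is the strongest lower bound on $J$ that the GCSL objective gives in a general environment?

Our starting observation is that the analysis can discard lucky episodes even though the learner trained on them. Keep each episode with a probability that depends on whether it succeeded. At each time step, the extra imitation error on the retained episodes is controlled by the information that this decision carries about success. Optimizing the retention probabilities gives a bound that loses nothing in the worst case.

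The main contribution is this sharp form of the GCSL lower bound (Theorems 4.1 and 5.1). It yields an explicit constant $C$ and guarantees that do not depend on the horizon (Corollary 4.2). The same argument determines the minimax value of learning from relabeled tuples (Theorem 5.2).

## 2 RELATED WORK

The closest results are lower bounds for hindsight imitation. The published version of GCSL (Ghosh et al., 2021) states $J(\pi)\ge J_{\rm GCSL}(\pi)-4T(T-1)\alpha^2+C$, where $\alpha$ is the largest total variation distance from the collecting policy. It also gives a performance bound for deterministic dynamics with full-support data. Yang et al. (2022) extend the surrogate argument to weighted objectives. Our bound has no distance penalty and no unspecified constant.

Tang & Kucukelbir (2021) use the hindsight distribution in an evidence lower bound (ELBO) for $\log J$, following the EM view of Dayan & Hinton (1997). Our Lemma B.1 implies that bound for final-state relabeling and can exceed it by an arbitrarily large factor. Russo (2026) proves that conditioning a single Markov policy on success improves it, and bounds the effect of excess loss through an occupancy ratio. We treat data pooled over commands, including relabeled failures, for which improvement can fail.

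Paster et al. (2022), Štrupl et al. (2022) and Eysenbach et al. (2022) give examples in which outcome-conditioned imitation is suboptimal. Our environments use their mechanism of an action that succeeds only by luck. Brandfonbrener et al. (2022) prove guarantees under near-determinism and coverage, and Štrupl et al. (2025) study the iterates near deterministic kernels. We determine the worst case of one round with unrestricted dynamics.

Several of our tools are known. Asking for the best conversion from excess surrogate loss to task performance follows Bartlett et al. (2006). Measuring luck by the dependence of transitions on the conditioning variable is related to Yang et al. (2023). Replacing a trajectory law by a Markov law with the same marginals goes back to Derman & Strauch (1966). The last step of Lemma B.1 is a finite case of a duality of Honda & Takemura (2010), which we reprove.

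## 3 PRELIMINARIES

**Goal Reaching** An environment has finite state and action sets $\mathcal S,\mathcal A$, a kernel $\mathcal T$, an initial law $\rho$, a horizon $T$, and a goal law $p$ on $\mathcal S$. A policy is a family $\pi_t(a\mid s,g)$ for $0\le t<T$. Let $J_g(\pi)$ be its probability of ending in $g$ when commanded to reach $g$, and let $J(\pi)=\sum_g p(g)J_g(\pi)$.

**Relabeled Data** A *collector* draws a command $\bar G\sim p$ independently of $S_0\sim\rho$ and produces a trajectory $\tau=(S_0,A_0,\dots,S_T)$ in the environment. It may use a history-dependent rule or a mixture of policies, as in a replay buffer. Write $P$ for the resulting law and $G=S_T$ for the reached goal. The objective analyzed by Ghosh et al. is

$$J_{\rm GCSL}(\pi)=\mathbb E\sum_{t<T}\log\pi_t(A_t\mid S_t,G).$$

It is maximized by $\pi_t^+(a\mid s,g)=P(A_t=a\mid S_t=s,G=g)$, defined arbitrarily on null events. The *excess loss* of $\pi$ is

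$$\varepsilon(\pi)=J_{\rm GCSL}(\pi^+)-J_{\rm GCSL}(\pi)=\sum_{t<T}\varepsilon_t,\qquad \varepsilon_t=\mathbb E\,\mathrm{KL}\big(\pi_t^+(\cdot\mid S_t,G)\,\|\,\pi_t(\cdot\mid S_t,G)\big).$$

It includes any approximation, estimation and optimization error.

**Failure Statistics** Let $\sigma=P(G=\bar G)$ and $\delta=1-\sigma$. We assume $0<\delta<1$; Lemma B.1 also covers the endpoints. Let $\nu$ be the law of $G$ given $G\ne\bar G$, and define

$$L=\mathrm{KL}(\nu\|p)+\mathbb E\Big[\log\frac1{P(G\mid\bar G)}\ \Big|\ G\ne\bar G\Big]\in[0,\infty].$$

This measures how surprising the outcomes of failed episodes are. Both $\delta$ and $L$ are determined by the joint law of $(\bar G,G)$.

Logarithms are natural. We write $h$ for binary entropy, $\mathrm{kl}$ for binary relative entropy, and $[m]=\{1,\dots,m\}$.

## 4 FROM IMITATION LOSS TO SUCCESS PROBABILITY

### 4.1 THE LOWER BOUND

Imagine a policy that, at each step, copies a successful episode with probability $a$, copies a failed one with probability $b$, and otherwise gives up. Suppose the first two choices keep the goal attainable with probabilities $\sigma^{1/T}$ and $e^{-L/T}$. The least success of such a policy, given a loss budget $\varepsilon$, is

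$$\Phi_T(\varepsilon,\delta,L)=\min\Big\{\big(a\,\sigma^{1/T}+b\,e^{-L/T}\big)^T:\ a,b>0,\ a+b\le1,\ \sigma\log\frac\sigma a+\delta\log\frac\delta b\le\frac\varepsilon T\Big\}.\tag{1}$$

The following theorem says that no policy in any environment does worse (proof in Appendix B).

**Theorem 4.1.** *For every environment, every collector, and every policy $\pi$ with finite excess loss,*

$$J(\pi)\ \ge\ \Phi_T\big(\varepsilon(\pi),\delta,L\big).$$

*In particular, $J(\pi^+)\ge\big(\sigma^{1+1/T}+\delta e^{-L/T}\big)^T$.*

The right side increases with $J_{\rm GCSL}(\pi)$, so GCSL maximizes this bound over any policy class.

### 4.2 EXPLICIT CONSTANTS

The next result gives closed forms, one independent of the number of goals and two independent of the horizon (proof in Appendix B.1).

**Corollary 4.2.** *Let $\varepsilon=\varepsilon(\pi)<\infty$.*

1. *If $y\in(0,\sigma]$ solves $T\,\mathrm{kl}(\sigma\|y)=\varepsilon$, then $J(\pi)\ge\sigma y^T$. In particular, $J(\pi^+)\ge\sigma^{T+1}$.*

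2. *Let $H=\sigma\log(1/\sigma)+\delta L$. Then $J(\pi)\ge e^{-\varepsilon-H}$, and hence*
$$J(\pi)\ge J_{\rm GCSL}(\pi)+C,\qquad C=e^{-H}-J_{\rm GCSL}(\pi^+).$$
*If $p(g)\ge1/N$ on the support of $\nu$, then $H\le h(\delta)+\delta\log(N-1)$.*

3. *For every goal law $p$, we have $J(\pi)\ge\sigma\,e^{-\varepsilon/\sigma}\,(\sigma\delta/|\mathcal S|)^\delta$.*

The bound on $H$ is the expression in Fano's inequality. Part 2 comes from replacing the arithmetic mean in (1) by a geometric mean, and the hindsight ELBO suffers the same loss. In the environments of Theorem 5.1(a) below, the ELBO guarantee for $\pi^+$ is at most $\sigma m^{-\delta T}$, which vanishes as $m$ grows. Theorem 4.1 gives the true value $\sigma(\sigma+\delta/m)^T$.

## 5 WORST-CASE ENVIRONMENTS

This section answers two questions:

1. Can the bounds of Section 4 be improved?
2. Can another loss or action selection rule extract more from the same relabeled data?

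### 5.1 TIGHTNESS OF THE BOUND

**Theorem 5.1.** *(a) Let $T\ge1$, $\delta\in(0,1)$, $\varepsilon\ge0$, and $L=T\log m+\log(1/\sigma)$ for an integer $m\ge2$. There are an environment and a Markov collector with these parameters, and a policy with excess loss $\varepsilon$, such that*

$$J(\pi)=\Phi_T(\varepsilon,\delta,L).$$

*The collector is itself optimal for $J$. Over all instances with given $(T,\delta,\varepsilon)$, the infimum of $J(\pi)$ is exactly $\sigma y^T$, with $y$ as in Corollary 4.2.*

*(b) For every $\delta\in(0,1)$, $\varepsilon\ge0$ and integer $M\ge2$, there is an instance with $e^{-H}=\sigma M^{-\delta}$ in which a policy with excess loss $\varepsilon$ has $J(\pi)\le e^{\delta/2}e^{-\varepsilon-H}$.*

*(c) There are instances with two reachable, equally likely goals in which $1-J(\pi^+)=(1+o(1))\,\delta\log(1/\delta)$ as $\delta\to0$.*

The constructions are in Appendices A.1 and A.2. By part (b), the term $e^{-H}$ in the constant $C$ cannot be multiplied by more than $e^{\delta/2}$ in a bound valid at all horizons. Parts (b) and (c) show that both terms of the Fano expression are needed. For example, one exact GCSL update can turn an optimal policy with 99% success into a policy with success of order $M^{-0.01}$ on $M$ reachable goals.

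### 5.2 COMPARISON WITH OTHER SUPERVISED OBJECTIVES

A *tuple learner* receives $\mathcal S,\mathcal A,T,\rho,p$ and the exact law of $(S_t,A_t,G)$ for each $t<T$. It returns a policy, which may be random and history-dependent. This covers any loss on tuples relabeled with the final state, followed by any temperature, normalization or greedy rule computed from those tuples.

One tuple learner returns the following policy $\pi^{\rm gr}$. It follows $\pi^+$ before the last step. At the last step, in state $s$ with goal $g$, it maximizes $P(G=g\mid S_{T-1}=s,A_{T-1}=a)$ over the actions seen there, acting arbitrarily if there are none.

**Theorem 5.2.** *Let $T\ge2$.*

*(a) For every environment and collector, $J(\pi^{\rm gr})\ge\Phi_{T-1}(0,\delta,L)\ge\sigma^T$.*

*(b) Let $\delta\in(0,1)$ be rational and let $L=(T-1)\log m+\log(1/\sigma)$ for an integer $m\ge2$. For every tuple learner, there are an environment and a Markov collector with these parameters on which its expected success is at most*

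$$\Phi_{T-1}(0,\delta,L)=\sigma(\sigma+\delta/m)^{T-1}.$$

Part (a) is proved in Appendix B.2 and part (b) in Appendix A.3. Letting $m\to\infty$ shows that the minimax success at horizon $T$ and rational failure rate $\delta$ is exactly $\sigma^T$. Replacing log-likelihood by any other objective can therefore improve the worst case $\sigma^{T+1}$ only by the factor $1/\sigma$.

## 6 DISCUSSION AND FUTURE WORK

We have determined the worst-case success probability as a function of the GCSL excess loss, the horizon and the failure rate of the data. Apart from one time step, the loss suffered by exact GCSL is caused by information missing from the relabeled tuples, so no other objective on those tuples avoids it.

The results have several limits. Like the theorem they strengthen, they concern one round of final-state relabeling, measured by the population objective. Equality in Theorem 4.1 is proved for a discrete set of values of $L$, and the exact worst case at other finite values remains open. Except in Theorem 5.1(c), the failed episodes in our examples come from unreachable commands. Finally, Theorem 5.2(b) does not apply to learners that also see commanded goals or intermediate relabelings. It would be useful to know how little of that information is enough to beat $\sigma^T$.

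## REFERENCES

- P. Bartlett, M. Jordan, J. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 2006.
- D. Brandfonbrener et al. When does return-conditioned supervised learning work for offline reinforcement learning? arXiv:2206.01079, 2022.
- P. Dayan, G. Hinton. Using expectation-maximization for reinforcement learning. *Neural Computation*, 1997.
- C. Derman, R. Strauch. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.*, 1966.
- B. Eysenbach et al. Imitating past successes can be very suboptimal. arXiv:2206.03378, 2022.
- D. Ghosh et al. Learning to reach goals without reinforcement learning. Preprint, 2019.
- D. Ghosh et al. Learning to reach goals via iterated supervised learning. *ICLR*, 2021. arXiv:1912.06088.
- J. Honda, A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.
- K. Paster, S. McIlraith, J. Ba. You can't count on luck. arXiv:2205.15967, 2022.
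- D. Russo. Success conditioning as policy improvement. arXiv:2601.18175, 2026.
- M. Štrupl et al. Upside-down reinforcement learning can diverge in stochastic environments with episodic resets. 2022.
- M. Štrupl et al. On the convergence and stability of upside-down reinforcement learning, goal-conditioned supervised learning, and online decision transformers. arXiv:2502.05672, 2025.
- Y. Tang, A. Kucukelbir. Hindsight expectation maximization for goal-conditioned reinforcement learning. *AISTATS*, 2021.
- M. Yang et al. Dichotomy of control. *ICLR*, 2023. arXiv:2210.13435.
- R. Yang et al. Rethinking goal-conditioned supervised learning and its connection to offline RL. arXiv:2202.04478, 2022.

## A ENVIRONMENT DETAILS

Throughout, $\dagger$ is a state that is never commanded. Goal states and $\dagger$ are absorbing. From any other state, an action whose effect is not specified leads to $\dagger$.

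### A.1 SHRINKING SETS: THEOREM 5.1(a) AND (b)

Fix integers $M=n_0>n_1>\dots>n_T=1$. The states are the subsets of $[M]$ of these sizes, together with $\dagger$ and an unreachable state $\bot$. The start is $[M]$. We identify $\{g\}$ with the goal $g$, and set $p(g)=\sigma/M$ and $p(\bot)=\delta$. From a set $U$ of size $n_t$ there are three kinds of action:

- *keep $V$* moves to a chosen subset $V\subset U$ of size $n_{t+1}$;
- *gamble* moves to a uniformly random such subset;
- *quit* moves to $\dagger$.

Commanded $g\in[M]$, the collector keeps a uniformly chosen subset containing $g$. Commanded $\bot$, it always gambles. It succeeds with probability $\sigma$, which is optimal. On failure $G$ is uniform on $[M]$, so $L=\log(1/\sigma)+\log M$.

By symmetry, $(S_t,G)$ is uniform on the pairs $(U,g)$ with $g\in U$ and $|U|=n_t$, both given success and given failure. Hence, whenever $g\in U$, the policy $\pi^+$ gambles with probability $\delta$ and otherwise keeps a uniform subset containing $g$.

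Let $\pi^{a,b}$ keep such a subset with probability $a$, gamble with probability $b$, and otherwise quit. A goal that leaves the current set never returns, so

$$\varepsilon(\pi^{a,b})=T\Big(\sigma\log\frac\sigma a+\delta\log\frac\delta b\Big),\qquad J(\pi^{a,b})=\sigma\prod_{t<T}\Big(a+b\,\frac{n_{t+1}}{n_t}\Big).$$

**Part (a).** Take $n_t=m^{T-t}$. Then $J(\pi^{a,b})=\sigma(a+b/m)^T$, which is the objective in (1). Choose a minimizer of (1). Its loss constraint is active, since otherwise $a$ could be decreased. This gives a policy with excess loss $\varepsilon$ and success $\Phi_T(\varepsilon,\delta,L)$.

The pair $(y,1-y)$ is feasible, so this success is at most $\sigma(y+1/m)^T$. Letting $m\to\infty$ and using Corollary 4.2(1) gives the infimum.

**Part (b).** Take $n_t=M-t$ and $T=M-1$. Here $e^{-H}=\sigma M^{-\delta}$. Let $\pi$ quit at the first step with probability $1-e^{-\varepsilon}$ and otherwise follow $\pi^+$. Its excess loss is $\varepsilon$. Since $\sum_{k=2}^M1/k\ge\log M-\frac12$,

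$$J(\pi)=e^{-\varepsilon}\sigma\prod_{k=2}^M\Big(1-\frac\delta k\Big)\le e^{\delta/2}e^{-\varepsilon}\sigma M^{-\delta}.\qquad\square$$

### A.2 TWO GOALS: THEOREM 5.1(c)

Take states $0,\dots,T$ and $u$, with start $0$ and $p(T)=p(u)=\frac12$. Let $\delta<\frac12$ and $r=(2\delta)^{1/T}$. The action *walk* advances one state. The action *jump* advances with probability $r$ and otherwise moves to $u$. The collector walks when commanded $T$ and jumps when commanded $u$. It fails with probability $r^T/2=\delta$.

For the goal $T$, the policy $\pi^+$ jumps at each step with probability $b=2\delta/(1+2\delta)$. Its success on that goal is $(1-b(1-r))^T$, which tends to $(2\delta)^b$ as $T\to\infty$. Now

$$\tfrac12\big(1-(2\delta)^b\big)=(1+o(1))\,\delta\log(1/\delta)\qquad(\delta\to0).$$

Taking $T$ large enough for each $\delta$ gives the claimed lower bound on $1-J(\pi^+)$. Corollary 4.2(2) with $N=2$ gives the matching upper bound $h(\delta)$. $\square$

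### A.3 HIDDEN GAMBLES: THEOREM 5.2(b)

Put $n=T-1$ and write $\delta=d/k$ with integers $d,k$. The environment depends on hidden sets $R_0,\dots,R_{n-1}\subset[k]$, each of size $d$.

**Environment.** The ordinary goals are arrays $x\in[m]^{n\times2}$, with rows indexed by $0,\dots,n-1$. They are equally likely and have total mass $\sigma$. The remaining mass is uniform on unreachable goals $\bot_\xi$, one for each sequence $\xi=(i_t,j_t)_{t<n}\in(\{1,2\}\times[m])^n$.

The start is the empty array. At stage $t$, the state is a partial array with one entry filled in each of its first $t$ rows.

- For $t<n$, an action is a triple $(i,j,\kappa)\in\{1,2\}\times[m]\times[k]$. If $\kappa\notin R_t$, it writes $j$ in cell $(t,i)$. If $\kappa\in R_t$, it instead writes a uniformly random symbol in cell $(t,3-i)$.
- At stage $n$, an action is a complete array. The agent moves to that array if it agrees with the filled entries.

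**Collector.** Commanded $x$, it draws $i$ uniformly, sets $j=x_{t,i}$, and draws $\kappa$ uniformly outside $R_t$. At stage $n$ it plays $x$.

Commanded $\bot_\xi$, it plays $(i_t,j_t,\kappa)$ with $\kappa$ uniform in $R_t$. At stage $n$ it completes the array by putting $j_t$ in each empty cell $(t,i_t)$.

The failure rate is $\delta$, and $\nu$ is uniform on all arrays. Given $\bot_\xi$, the reached goal is uniform on $m^n$ arrays. Thus $L=\log(1/\sigma)+n\log m$.

**The tuples do not reveal the hidden sets.** For $t<n$, the following description holds both given success and given failure:

- $G$ is uniform.
- $S_t$ reveals one independently and uniformly chosen entry of $G$ in each of the first $t$ rows.
- The index $i$ in $A_t$ is uniform and independent of $(S_t,G)$, and $j=G_{t,i}$.
- The tag $\kappa$ is independent of $(S_t,G,i,j)$.

After mixing the two cases, $\kappa$ is still independent of the other coordinates, and each of its values has probability $\sigma/(k-d)=\delta/d=1/k$. At stage $n$, the first two statements still hold and $A_n=G$. Hence the learner's input does not depend on the sets $R_t$.

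**Conclusion.** Draw the sets $R_t$ independently and uniformly, and run the learner's policy on an ordinary goal $x$. The history through the action at stage $t$ is independent of $R_t$. Given that history, the chosen tag lies in $R_t$ with probability $\delta$. The symbol written therefore agrees with $x$ with conditional probability at most $\sigma+\delta/m$.

Success requires agreement at all $n$ stages. The average success is thus at most $\sigma(\sigma+\delta/m)^n$, and some choice of the hidden sets gives no more than this average. $\square$

## B PROOF OF THEOREM 4.1

We first prove an inequality for an arbitrary law $P$ on trajectories, which need not come from running a policy in the environment. As before, $G=S_T$. Define the *luck* of an event $E$ of positive probability by

$$K(E)=\mathrm{KL}\big(P(G,S_0\mid E)\,\|\,p\otimes\rho\big)+\sum_{t<T}\mathbb E\Big[\mathrm{KL}\big(P(S_{t+1}\mid S_t,A_t,G,E)\,\|\,\mathcal T(\cdot\mid S_t,A_t)\big)\ \Big|\ E\Big].$$

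Each term is the relative entropy between two affine images of $P(\cdot\mid E)$. By joint convexity of relative entropy, luck is a convex function of this conditional law.

**Lemma B.1.** *Let $Z$ be a label with finitely many values, jointly distributed with $\tau$. Put $w_i=P(Z=i)>0$ and $K_i=K(Z=i)$. Every policy with excess loss $\varepsilon<\infty$ satisfies*

$$J(\pi)\ge\min\Big\{\Big(\sum_i a_ie^{-K_i/T}\Big)^T:\ a_i>0,\ \sum_i a_i\le1,\ \sum_i w_i\log\frac{w_i}{a_i}\le\frac\varepsilon T\Big\}\ge\exp\Big(-\varepsilon-\sum_i w_iK_i\Big).$$

*Proof.* The feasible set is nonempty and compact, because the loss constraint keeps every $a_i$ away from zero. The second inequality is the arithmetic–geometric mean inequality with weights $w_i$, applied to the numbers $a_ie^{-K_i/T}/w_i$. For the first, we may assume that some $K_i$ is finite.

*Step 1: subsample the episodes.* Fix $\omega\in(0,1)$ and numbers $\theta_i\in[0,1]$, not all zero, with $\theta_i=0$ whenever $K_i=\infty$. We use the convention $0\cdot\infty=0$. Let $B$ be a bit with $P(B=1\mid\tau,Z=i)=\theta_i$, and put $\bar\theta=\sum_i w_i\theta_i$. The law of $\tau$ given $B=1$ is the mixture of its laws given $Z=i$, with weights $w_i\theta_i/\bar\theta$. Convexity gives

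$$\bar\theta\,K(B=1)\le\sum_i w_i\theta_iK_i.\tag{2}$$

*Step 2: pass to a Markov law.* Define a law $Q$ on goals and trajectories as follows. Draw $(G,S_0)$ from $P(G,S_0\mid B=1)$. Then successively draw $A_t$ from $P(A_t\mid S_t,G,B=1)$ and $S_{t+1}$ from $P(S_{t+1}\mid S_t,A_t,G,B=1)$.

By induction on $t$, the tuple $(G,S_t,A_t,S_{t+1})$ has the same law under $Q$ as under $P(\cdot\mid B=1)$. In particular, $Q(S_T=G)=1$.

Let $P_\pi$ be the joint law of a goal drawn from $p$ and a rollout of $\pi$ commanded with that goal. It gives the same event probability $J(\pi)$. Data processing and the chain rule yield

$$\log\frac1{J(\pi)}\le\mathrm{KL}(Q\|P_\pi)=K(B=1)+\sum_{t<T}\Delta_t,\tag{3}$$

where

$$\Delta_t=\mathbb E\Big[\mathrm{KL}\big(P(A_t\mid S_t,G,B=1)\,\|\,\pi_t(\cdot\mid S_t,G)\big)\ \Big|\ B=1\Big].$$

*Step 3: bound the cost of subsampling.* Adding the nonnegative contribution of $B=0$ gives

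$$\bar\theta\Delta_t\le\mathbb E\log\frac{P(A_t\mid S_t,G,B)}{\pi_t(A_t\mid S_t,G)}=\varepsilon_t+I(A_t;B\mid S_t,G).$$

Since $B$ depends on $\tau$ only through $Z$,

$$I(A_t;B\mid S_t,G)\le I(\tau;B)\le I(Z;B)=\sum_i w_i\,\mathrm{kl}(\theta_i\|\omega)-\mathrm{kl}(\bar\theta\|\omega).$$

Drop the last term and combine with (2) and (3):

$$\bar\theta\log\frac1{J(\pi)}\le\varepsilon+\sum_i w_i\big[\theta_iK_i+T\,\mathrm{kl}(\theta_i\|\omega)\big].\tag{4}$$

The right side is finite, so $J(\pi)>0$.

*Step 4: optimize the subsampling.* Put $x_i=(e^{-K_i}/J(\pi))^{1/T}$. Then (4) reads

$$\sum_i w_i\big[\theta_i\log x_i-\mathrm{kl}(\theta_i\|\omega)\big]\le\varepsilon/T.$$

The choice $\theta_i=\omega x_i/(1-\omega+\omega x_i)$ is admissible and makes the bracket equal to $\log(1-\omega+\omega x_i)$. Hence

$$F(\omega):=\sum_i w_i\log(1-\omega+\omega x_i)\le\varepsilon/T.$$

By continuity this holds on all of $[0,1]$, where $F(1)=-\infty$ is allowed.

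Let $\omega^*$ maximize $F$ on $[0,1]$. Since $F(\omega^*)\ge F(0)=0$, the numbers $a_i=w_i/(1-\omega^*+\omega^*x_i)$ are positive and finite. They satisfy $\sum_i w_i\log(w_i/a_i)=F(\omega^*)\le\varepsilon/T$. With $X=\sum_i a_i$ and $Y=\sum_i a_ix_i$, we have

$$(1-\omega^*)X+\omega^*Y=1,\qquad F'(\omega^*)=Y-X.$$

If $\omega^*$ is interior, then $X=Y=1$. If $\omega^*=0$, then $Y\le X=1$. If $\omega^*=1$, then $X\le Y=1$. In every case $(a_i)$ is feasible and $Y\le1$. The latter says that $\sum_i a_ie^{-K_i/T}\le J(\pi)^{1/T}$, as required. $\square$

**Relation to the ELBO.** With a constant label, Lemma B.1 reads $\log J(\pi)\ge-\mathrm{KL}(Q\|P_\pi)$. The hindsight ELBO is $-\mathrm{KL}(P(G,\tau)\|P_\pi)$. The two divergences have the same cross-entropy term, and $Q$ has at least as much entropy as $P(G,\tau)$ because conditioning reduces entropy. So the lemma implies the ELBO. For $\pi^+$ in Appendix A.1, $\mathrm{KL}(Q\|P_{\pi^+})=\log(1/\sigma)+\delta\log M$, which gives the comparison in Section 4.2.

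We now return to data generated by a collector and bound the luck of its successes and failures. Write $s_g=P(G=\bar G=g)$ and $f_g=P(G=g\ne\bar G)$. For an event $E\subset\{G=g\}$, let $D(E)$ be its luck with $p$ replaced by the point mass at $g$. For any event $E$, the chain rule gives

$$K(E)=\mathrm{KL}\big(P(G\mid E)\|p\big)+\sum_gP(G=g\mid E)\,D(E\cap\{G=g\}).\tag{5}$$

Null events are omitted here and below.

**Lemma B.2.** *For every collector,*

$$D(G=\bar G=g)\le\log\frac{p(g)}{s_g},\qquad D(G=g\ne\bar G)\le\log\frac{1-p(g)}{f_g},$$

$$K(G=\bar G)\le\log\frac1\sigma,\qquad K(G\ne\bar G)\le L\le\sum_g\nu(g)\log\frac{1-p(g)}{\delta\,p(g)}.$$

*Proof.* Let $E\subset\{G=g\}$ be determined by $(\bar G,G)$. For each command $c$ compatible with $E$,

$$\mathrm{KL}\big(P(\tau\mid\bar G=c,E)\,\|\,P(\tau\mid\bar G=c)\big)=\log\frac1{P(E\mid\bar G=c)}.$$

Average over $c$ given $E$, expand by the chain rule, and discard the nonnegative action terms. The remaining terms compare the law of $S_0$ given $(\bar G,E)$ with $\rho$, and the law of $S_{t+1}$ given $(\bar G,S_0,A_0,\dots,S_t,A_t,E)$ with $\mathcal T(\cdot\mid S_t,A_t)$. By convexity, averaging out $\bar G$ and the history before $S_t$ can only decrease them. Therefore

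$$D(E)\le\mathbb E\Big[\log\frac1{P(E\mid\bar G)}\ \Big|\ E\Big].\tag{6}$$

For $E=\{G=\bar G=g\}$, the right side is $\log(p(g)/s_g)$. Substituting in (5),

$$K(G=\bar G)\le\sum_g\frac{s_g}\sigma\Big[\log\frac{s_g}{\sigma p(g)}+\log\frac{p(g)}{s_g}\Big]=\log\frac1\sigma.$$

For $E=\{G=g\ne\bar G\}$, call the right side of (6) $\ell_g$. By the definition of $L$, we have $L=\mathrm{KL}(\nu\|p)+\sum_g\nu(g)\ell_g$. Hence (5) gives $K(G\ne\bar G)\le L$. Jensen's inequality gives

$$\ell_g\le\log\mathbb E\Big[\frac1{P(E\mid\bar G)}\ \Big|\ E\Big]\le\log\sum_{c\ne g}\frac{p(c)}{f_g}=\log\frac{1-p(g)}{f_g}.$$

The upper bound on $L$ follows from $f_g=\delta\nu(g)$. $\square$

*Proof of Theorem 4.1.* Apply Lemma B.1 with the labels success and failure, whose weights are $\sigma$ and $\delta$. By Lemma B.2, their values of $e^{-K_i/T}$ are at least $\sigma^{1/T}$ and $e^{-L/T}$. This gives the bound (1). When $\varepsilon=0$, the log-sum inequality shows that $(a,b)=(\sigma,\delta)$ is the only feasible pair. $\square$

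### B.1 DERIVING THE EXPLICIT CONSTANTS

We prove the three parts of Corollary 4.2 in order.

**Part 1.** A feasible pair in (1) has $b\le1-a$. Hence $\mathrm{kl}(\sigma\|a)\le\varepsilon/T$, and so $a\ge y$. Now drop the term containing $b$ from the objective.

**Part 2.** The second inequality of Lemma B.1, together with Lemma B.2, gives $J(\pi)\ge e^{-\varepsilon-H}$. As $H\ge0$, this is at least $e^{-H}-\varepsilon=J_{\rm GCSL}(\pi)+C$. If $p\ge1/N$ on the support of $\nu$, Lemma B.2 gives $L\le\log((N-1)/\delta)$, which is the stated bound on $H$.

**Part 3.** Fix $g$ with $s_g>0$ and put $q_g=s_g+f_g$. Let $e_g/q_g$ be the excess loss under $P(\cdot\mid G=g)$, so that $e_g\ge0$ and $\sum_g e_g\le\varepsilon$. Apply Lemma B.1 to this conditional law, with the goal law concentrated at $g$ and the labels success and failure. By Lemma B.2,

$$q_g\log\frac1{J_g(\pi)}\le e_g+s_g\log\frac{p(g)}{s_g}+f_g\log\frac1{f_g}.$$

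Set $u_g=s_gf_g/q_g$. Multiply by $s_g/q_g\le1$ and use $s_g\le p(g)$ and $u_g\le f_g$ to obtain

$$s_g\log\frac{s_g}{p(g)J_g(\pi)}\le e_g+u_g\log\frac1{u_g}.$$

Sum over these $g$ and apply the log-sum inequality on both sides. With $u=\sum_g u_g$,

$$\sigma\log\frac\sigma{J(\pi)}\le\varepsilon+u\log\frac{|\mathcal S|}u.$$

The identity $\delta^2s_g+\sigma^2f_g-u_g=(\delta s_g-\sigma f_g)^2/q_g$ shows that $u\le\delta^2\sigma+\sigma^2\delta=\sigma\delta\le\frac14$. The function $u\log(|\mathcal S|/u)$ increases on $[0,\frac14]$, so we may replace $u$ by $\sigma\delta$. Dividing by $\sigma$ and exponentiating proves the claim. $\square$

### B.2 A GREEDY LAST STEP

We prove Theorem 5.2(a). On every state–action pair seen at the last step, $P(G=g\mid S_{T-1}=s,A_{T-1}=a)=\mathcal T(g\mid s,a)$. Thus $\pi^{\rm gr}$ picks an action with the highest true success probability among those seen.

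Use the labels success and failure, and fix $\theta$, $\omega$ and $Q$ as in Lemma B.1. Let $\pi'$ agree with $\pi^{\rm gr}$, except that at the last step it uses the action law of $Q$ on pairs $(s,g)$ of positive $Q$-probability. That law is supported on seen actions, so $J(\pi^{\rm gr})\ge J(\pi')$.

For $\pi'$ we have $\Delta_{T-1}=0$, and $\varepsilon_t=0$ for $t<T-1$. Step 3 is therefore needed only $T-1$ times, which gives

$$\bar\theta\log\frac1{J(\pi^{\rm gr})}\le\sum_i w_i\big[\theta_iK_i+(T-1)\,\mathrm{kl}(\theta_i\|\omega)\big].$$

This holds for every admissible $\theta$ and $\omega$, and it is (4) with $\varepsilon=0$ and $T-1$ in place of $T$. Step 4 uses only (4). Together with Lemma B.2, it yields

$$J(\pi^{\rm gr})\ge\Phi_{T-1}(0,\delta,L)=\big(\sigma^{1+1/(T-1)}+\delta e^{-L/(T-1)}\big)^{T-1}\ge\sigma^T.\qquad\square$$
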